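# A Short Convergence Proof for In-Context Nonlinear Regression with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Duan and Liang (arXiv:2507.20443) state that gradient descent trains one softmax attention layer to solve non-degenerate $L$-Lipschitz regression tasks in context. They give separate time bounds for a flat and a sharp regime, using three training phases and ten lemmas. We show that both theorems are false as printed, so neither can be proved at its literal strength. We then prove a corrected theorem that retains both time bounds and holds for every learning rate. The proof has two steps and no phases. First, the target attention weight grows faster than every other weight. Second, the odds against the target therefore decrease geometrically until the required accuracy is reached. The corrections concern the feature geometry, the task distribution and the scale of the error. We give a counterexample for each.

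## 1 Introduction

A trained transformer can predict the value of an unfamiliar function from labelled examples in its prompt [1]. This ability is called *in-context learning (ICL)*. Huang, Cheng and Liang [2] explained how one softmax layer acquires it for isotropic linear tasks on orthonormal features.

Li, Duan and Liang [3] consider $L$-Lipschitz tasks on $K$ features at mutual distance $\Theta(\Delta)$. Write $B=L\Delta$, let $\eta$ be the learning rate, and let $\delta$ be their tolerance for the feature frequencies in a prompt. Their Theorems 1 and 2 assert that the loss reaches $O(\epsilon^2)$ within a constant multiple of

$$
T_f=\frac{K\log(K/\epsilon)}{\eta\delta^2B^2}
\qquad\text{or}\qquad
T_s=\frac{K\log(KB/\epsilon)}{\eta\epsilon\delta^2B^2}
$$

iterations. The first count is for the flat regime $B=O(1/\delta)$, and the second is for the sharp regime $B=\Omega(1/\delta)$.

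We ask: (1) Under which hypotheses are these bounds true? (2) Does proving them require following training through its phases? Our contributions are the following.

- *One proof for both regimes.* Both iteration counts follow from one gradient comparison and one potential. The whole proof is in Appendices A–C. It uses no smoothness estimate and no result of [3].

- *Explicit hypotheses.* The argument in [3] relies on conventions missing from its theorems. Its gradient computation treats the features as orthonormal (Appendix C there). Its proof of Lemma 3 appeals to an unproved symmetry property and takes $\delta=O(1/K)$. Its proof of Theorem 2 absorbs $B^2$ into $O(\cdot)$. We analyze the same recursion with $\delta=O(1/K)$ and display the factor $B^2$. We also impose a task condition that covers all symmetric task distributions and many others.

- *Counterexamples to the printed statements.* With features that are merely separated, the loss may be large for every weight matrix. With general tasks, training may stall for a superpolynomial time. The bounds also fail if the factor $B^2$ is deleted.

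## 2 Related Works

**Training dynamics of ICL.** The closest works are [2] and [3]. The reduction to bilinear attention weights, the monotonicity of the target weight, and the idea of comparing target and off-target gradients come from [2]. Both papers estimate these gradients separately in each phase. Our comparison holds throughout the relevant training time.

**Softmax optimization.** Mei et al. [4] analyze softmax policy gradient through an invariant region in which the optimal action keeps gaining. Lemma 2 is an analogue for squared loss and random prompts, where the target need not start with the most attention. Their example of bad initialization and their $\Omega(1/t)$ lower bound are precedents for Propositions 3 and 4. Varre, Rofin and Flammarion [5] prove related order preservation for a value–softmax model. The coordinates $e^{-q}$ used in Appendix D.2 also appear in [6].

**Notations.** The constants $c,C>0$ and those in $O,\Omega,\Theta$ depend only on the constants in the hypotheses. They never depend on $K,N,d,L,\eta,\delta,\epsilon$ or time. The term $o(1)$ tends to zero as $K\to\infty$, with the same uniformity. We assume that $K$ exceeds a large constant. For bounded $K$, the loss bound of Theorem 1 already holds at initialization.

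## 3 System Model

### 3.1 In-Context Learning Problem Setup

The features $v_1,\dots,v_K\in\mathbb R^d$ have pairwise distances $\Theta(\Delta)$, where $\Delta=\Theta(1)$. The tokens $x_1,\dots,x_N,x_{\rm query}$ are independent, and each equals $v_k$ with probability $p_k=\Theta(1/K)$. We take $N=\Omega(K^3)$.

A task $f$ is drawn independently from a distribution on the class $\mathcal F$ of [3]. This class consists of the $L$-Lipschitz functions that are *non-degenerate*: for every $k$, some $j$ satisfies $|f(v_j)-f(v_k)|=\Omega(B)$. Define

$$
\sigma_k^2=\max_j\mathbb E\big(f(v_j)-f(v_k)\big)^2,
\qquad
\Gamma^k_{ij}=\frac{\mathbb E\big[(f(v_i)-f(v_k))(f(v_j)-f(v_k))\big]}{\sigma_k^2}.
$$

Non-degeneracy gives $\sum_j(f(v_j)-f(v_k))^2=\Omega(B^2)$. Together with the Lipschitz bound, this yields

$$
cB^2/K\le\sigma_k^2\le CB^2. \tag{1}
$$

Let $m_k$ and $M_k$ be the minimum and maximum of $\Gamma^k_{ij}$ over distinct $i,j\ne k$. Let $\rho_k=\max_jp_j/p_k$.

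**Assumption 1.** There is a constant $\gamma\in(0,1]$ such that, for all $k$,

$$
m_k\ge\gamma
\qquad\text{and}\qquad
\rho_k\,(1-m_k/M_k)\le1-\gamma .
$$

This assumption is not stated in [3]. Each of the following conditions implies it.

- All pairs of features have the same mean-square gap $\mathbb E(f(v_i)-f(v_j))^2$. Polarization then gives $m_k=M_k=1/2$. This covers every distribution on $\mathcal F$ whose values $f(v_1),\dots,f(v_K)$ are exchangeable.
- The values are uncorrelated, with a common mean and comparable variances. Then $m_k=M_k=\operatorname{Var}f(v_k)/\sigma_k^2$.
- The $p_k$ are equal and $m_k=\Omega(1)$ for all $k$. The latter holds whenever the mean-square gaps lie within a factor $2-c$ of one another.

Let $n_j$ count the tokens $x_i$ equal to $v_j$. Let $\mathcal E$ be the event that $|n_j-Np_j|\le K^{-1/4}Np_j$ for all $j$. The Chernoff bound $\mathbb P(|n_j-Np_j|>\tau Np_j)\le2e^{-\tau^2Np_j/3}$, valid for $0<\tau\le1$, gives

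$$
\mathbb P(\mathcal E^c)\le2Ke^{-cK^{3/2}}\le\beta:=e^{-2K}.
$$

### 3.2 One-Layer Transformer

A matrix $Q$ determines the attention weights $q_{k,j}=v_j^\top Qv_k$. For the query $v_k$, the attention scores and the prediction are

$$
\mathrm{Attn}_j=\frac{n_je^{q_{k,j}}}{\sum_i n_ie^{q_{k,i}}},
\qquad
\hat y=\sum_j\mathrm{Attn}_jf(v_j).
$$

The loss is $\mathcal L=\frac12\mathbb E(\hat y-f(x_{\rm query}))^2$. Since $\partial\hat y/\partial q_{k,j}=\mathrm{Attn}_j(f(v_j)-\hat y)$, gradient descent on the weights, started from $q^{(0)}=0$, is

$$
q_{k,j}^{(t+1)}=q_{k,j}^{(t)}+\eta p_k\,
\mathbb E\big[\mathrm{Attn}_j\,(\hat y-f(v_k))(\hat y-f(v_j))\mid x_{\rm query}=v_k\big]. \tag{2}
$$

This is the recursion analyzed in [3, Section 5.1 and Appendix C], and our convergence results concern it. Because $\nabla_Q\mathcal L=\sum_{k,j}(\partial\mathcal L/\partial q_{k,j})v_jv_k^\top$, it coincides with gradient descent on $Q$ when the features are orthonormal. For general features the two algorithms differ.

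## 4 Main Results of ICL Convergence

**Theorem 1 (Flat and sharp regimes).** *Suppose Assumption 1 holds, $0<\epsilon<1$, $K=\Omega(1/\epsilon)$ and $\delta=O(1/K)$. For every $L>0$ and $\eta>0$, recursion (2) satisfies*

$$
\mathcal L^{(T)}=O(B^2\epsilon^2)
\qquad\text{at}\qquad
T=\left\lceil\frac{C_1K^3\log K}{\eta B^2}\right\rceil ,
$$

*where $C_1$ is a sufficiently large constant. Moreover $T\le\lceil CT_f\rceil$, and in the sharp regime $T\le\lceil CT_s\rceil$.*

If $B^2$ is absorbed into $O(\cdot)$, these are the conclusions of Theorems 1 and 2 of [3]. The theorem follows from a statement about a single query. Put $\lambda_k=\eta p_k\sigma_k^2$.

**Proposition 1 (Attention concentration).** *Suppose Assumption 1 holds. Fix $k$ and $s\in[e^{-K/4},1]$, and let the integer $T$ satisfy*

$$
\lambda_kT\ge C_0(K+s^{-2})\log(K/s),
\qquad
\lambda_k(T-1)\le e^K, \tag{3}
$$

*where $C_0$ is a sufficiently large constant. Then $1-\mathrm{Attn}_k^{(T)}=O(s)$ for every prompt in $\mathcal E$ with query $v_k$. On such prompts, $|\hat y-f(v_k)|=O(Bs)$ for every $f\in\mathcal F$, including tasks outside the training distribution.*

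Both results are proved in Appendix C.

When every $\sigma_k$ is $\Theta(B)$, that proof also gives $1-\mathrm{Attn}_k=O(\epsilon)$ on $\mathcal E$ at the time in Theorem 1. This is the attention bound in Proposition 1 of [3]. In the same case, we may instead take $s=\epsilon/B$ whenever it lies in $[e^{-K/4},1]$. The loss is then $O(\epsilon^2)$, with no factor $B^2$, after

$$
\left\lceil\frac{CK}{\eta}\Big(\frac K{B^2}+\frac1{\epsilon^2}\Big)\log\frac{KB}{\epsilon}\right\rceil
$$

iterations. This count has the same form as the bound of [2] for linear tasks.

## 5 Analysis of Convergence Dynamics

The weights of different queries evolve separately in (2). We therefore fix $k$ and write $q_j,\Gamma,m,M,\rho,\lambda$ without that index.

### 5.1 Gradients of Attention Weights

Set

$$
a_j=\mathrm{Attn}_j,\qquad u=1-a_k,\qquad
R_j=\sum_i a_i\Gamma_{ij},\qquad R=\sum_ja_jR_j .
$$

Given the tokens, the mean squared prediction error is $\sigma_k^2R$.

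**Lemma 1.** *Recursion (2) reads $q_j^{(t+1)}=q_j^{(t)}+\lambda g_j^{(t)}$, where*

$$
g_j=\mathbb E[a_j(R-R_j)],\qquad g_k=\mathbb E[a_kR]\ge0,\qquad\sum_jg_j=0 .
$$

*Hence $q_k\ge0$ and $\sum_jq_j=0$ at all times. Under Assumption 1, we also have $R_j\ge0$ and $\gamma^2u^2\le R\le u^2$.*

Appendix A contains this computation.

### 5.2 A Single Comparison for Both Regimes

**Lemma 2 (The target dominates).** *Suppose Assumption 1 holds, and let $\theta=\gamma/2$. If $\lambda t\le e^K$, then for all $j\ne k$,*

$$
q_j^{(t)}\le(1-\theta)q_k^{(t)}+e^{-K},
\qquad
g_j^{(t)}\le(1-\theta)g_k^{(t)}+\beta .
$$

Appendix B proves the two inequalities together. The first prevents any single wrong feature from receiving much attention, which implies the second. Summing the second over time returns the first.

Our potential measures the odds against the target:

$$
S_t=\sum_{j\ne k}\exp\big(q_j^{(t)}-q_k^{(t)}\big).
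$$

On $\mathcal E$ all counts are comparable, so

$$
a_k=\Theta\Big(\frac1{1+S_t}\Big),\qquad u=\Theta\Big(\frac{S_t}{1+S_t}\Big). \tag{4}
$$

By Lemma 2, one step lowers every exponent in $S_t$ by at least $\lambda(\theta g_k-\beta)$. This needs no Taylor expansion, which is why $\eta$ is unrestricted.

## 6 Counterexamples

The following examples satisfy the printed hypotheses of [3]. Their proofs are in Appendix D, and Theorem 1 does not depend on them. To compare with [3], take $\epsilon=1/K$, $N=80K^3$ and $\delta=\sqrt{20K/N}=1/(2K)$.

**Proposition 2 (Separation is insufficient).** *For even $K$ and every $L>0$, there are equally likely features with pairwise distances in $[1,2\sqrt2]$, and an exchangeable task distribution on $\mathcal F$, such that $\mathcal L\ge L^2/128$ for every $Q$.*

Taking $L=1$ and $L=K^2$ refutes the two printed theorems for every learning rate, even if $O(\cdot)$ absorbs $B^2$.

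**Proposition 3 (A task condition is needed).** *Fix a constant $\rho>1$. There are orthonormal features with $\max_jp_j/\min_jp_j=\rho$, and a distribution on $\mathcal F$ with $m_k=\Omega(1)$ and $\sigma_k=\Theta(B)$ for all $k$, with the following property. If $\eta B^2\le1$ and $\eta B^2t\le\exp(K^{1/4})$, then*

$$
\mathcal L^{(t)}=\Omega(B^2/K).
$$

For $B$ at most polynomial in $K$, this time range contains every constant multiple of $T_f$ and $T_s$. In this example every pair of features has mean-square gap $\Theta(B^2)$, so that property alone does not repair the theorems. The example also shows that $1-\gamma$ in Assumption 1 cannot be replaced by any constant greater than $1$.

**Proposition 4 (The factor $B^2$ cannot be deleted).** *For even $K$, there are equally likely orthonormal features and an exchangeable task distribution on $\mathcal F$ such that, if $\eta B^2\le1$ and $\eta B^2t\le e^K$, then*

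$$
\mathcal L^{(t)}=\Omega\Big(\frac{B^2}{1+\eta B^2t/K}\Big).
$$

Take $B=\Theta(1/\delta)$, on either side of the threshold between the regimes. The loss is $\Omega(1/\log K)$ up to time $O(T_f)$ and $\Omega(1/(K\log K))$ up to time $O(T_s)$. Neither is $O(\epsilon^2)$.

For general $\delta\in[1/K,1]$, the same proposition gives loss $\Omega(B^2\delta^2/\log K)$ up to time $O(T_f)$. Thus, when $\epsilon=1/K$, the flat count requires $\delta=O(1/K)$ up to a factor $\sqrt{\log K}$.

## 7 Conclusions and Limitations

Under Assumption 1, both iteration counts of [3] follow from one gradient comparison and one potential. The constant $L$ enters the dynamics only through the effective step size $\lambda_k$, so the two regimes need no separate treatment.

Theorem 1 is narrower than the printed statements, which Section 6 shows to be false. Assumption 1 is sufficient but does not characterize convergence. In particular, it excludes task families with negative entries $\Gamma^k_{ij}$. We also leave open which non-orthogonal feature sets allow gradient descent on $Q$ to converge.

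## References

[1] S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS 2022.

[2] Y. Huang, Y. Cheng and Y. Liang. In-context convergence of transformers. ICML 2024. arXiv:2310.05249.

[3] H. Li, L. Duan and Y. Liang. Provable in-context learning of nonlinear regression with transformers. arXiv:2507.20443, 2025.

[4] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML 2020. arXiv:2005.06392.

[5] A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

[6] J. Barzdukas, J. Peck, J. Schulz, P. Rauba, S. Basart and L. Wells. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.

# Appendix

Appendices A–C prove the convergence results. Appendix D proves the counterexamples.

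## A Proof of Lemma 1

Let $\phi_j=(f(v_j)-f(v_k))/\sigma_k$ and $r=\sum_ia_i\phi_i$. The integrand in (2) is $\sigma_k^2a_jr(r-\phi_j)$. The scores do not depend on $f$, so $\mathbb E_fr^2=R$ and $\mathbb E_f[r\phi_j]=R_j$. This gives the formula for $g_j$. The other two identities follow from $\phi_k=0$ and $\sum_ja_j(R-R_j)=0$.

By Cauchy–Schwarz, $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}\le\Gamma_{jj}\le1$. Under Assumption 1, every entry with $i,j\ne k$, including those on the diagonal, therefore lies in $[\gamma^2,1]$. The bounds on $R_j$ and $R$ follow. ∎

## B Proof of Lemma 2

We use induction on $t$. The first inequality at time $t$ follows by summing the second over earlier times, since $q^{(0)}=0$ and $\lambda t\beta\le e^{-K}$.

For the second inequality, note that $a_j(R-R_j)\le1$ and $a_kR\ge0$ on every prompt. As $\mathbb P(\mathcal E^c)\le\beta$, it suffices to show that on $\mathcal E$,

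$$
a_j(R-R_j)\le(1-\theta)a_kR. \tag{5}
$$

If $u\le1/3$, then $a_j\le a_k/2\le(1-\theta)a_k$, and (5) follows from $R_j\ge0$.

Suppose $u>1/3$, and let $Z=\sum_ie^{q_i}$. Then $Z\ge e^{q_k}$. Also $Z\ge K$ by the AM–GM inequality, because $\sum_iq_i=0$. The first inequality of the lemma now gives, for all $i\ne k$,

$$
a_i=O(e^{q_i}/Z)=O(Z^{-\theta})=O(K^{-\theta})=o(1).
$$

Consequently,

$$
R\le Mu^2+\sum_{i\ne k}a_i^2\le Mu+o(1),
\qquad
R_j\ge m(u-a_j)\ge mu-o(1).
$$

Since $Mu\ge\gamma/3$, we obtain $R_j/R\ge m/M-o(1)$. Moreover, $q_k\ge0$ gives $q_j\le q_k+e^{-K}$, so $a_j\le(\rho+o(1))a_k$ on $\mathcal E$. Using $\rho=O(1)$ and Assumption 1,

$$
a_j(R-R_j)\le\big(\rho(1-m/M)+o(1)\big)a_kR\le(1-\gamma+o(1))a_kR .
$$

For large $K$, this proves (5). ∎

## C Proofs for the Flat and Sharp Regimes

### C.1 Proof of Proposition 1

Lemma 2 applies at every $t<T$. It gives $S_t\le2K$ and

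$$
S_{t+1}\le S_t\exp\big(-\lambda(\theta g_k^{(t)}-\beta)\big). \tag{6}
$$

If $S_t\ge s$, then Lemma 1, (4) and the inequality $(1+S)^3\le4(1+S^3)$ give

$$
g_k^{(t)}\ge\gamma^2\,\mathbb E[\mathbf 1_{\mathcal E}\,a_ku^2]
=\Omega\Big(\frac{S_t^2}{(1+S_t)^3}\Big)
=\Omega\Big(\frac1{K+s^{-2}}\Big).
$$

This lower bound dominates $\beta$, because $s^{-2}\le e^{K/2}$. Hence each step with $S_t\ge s$ lowers $\log S_t$ by at least $c\lambda/(K+s^{-2})$.

Since $S_0=K-1$, the first condition in (3) forces $S_{t_0}<s$ for some $1\le t_0\le T$. By (6), each remaining step multiplies $S_t$ by at most $e^{\lambda\beta}$. The second condition in (3) then gives

$$
S_T\le se^{\lambda(T-1)\beta}\le2s.
$$

By (4), $u=O(s)$ on $\mathcal E$. Finally, $|\hat y-f(v_k)|\le u\max_j|f(v_j)-f(v_k)|=O(Bs)$. ∎

### C.2 Proof of Theorem 1

For each $k$, take $s_k=B/(K\sigma_k)$. By (1),

$$
c/K\le s_k\le C/\sqrt K\le1,
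\qquad
(K+s_k^{-2})\log(K/s_k)=O\Big(\frac{K^2\sigma_k^2\log K}{B^2}\Big).
$$

The choice of $T$ gives $\lambda_kT\ge cC_1K^2\sigma_k^2\log K/B^2$ and $\lambda_k(T-1)=O(K^2\log K)$. Thus (3) holds for all $k$ once $C_1$ is large. Proposition 1 and the bound $R\le u^2\le1$ yield

$$
\mathcal L^{(T)}\le\frac12\sum_kp_k\sigma_k^2\big(O(s_k^2)+\beta\big)=O(B^2/K^2)=O(B^2\epsilon^2).
$$

Since $K^2=O(\delta^{-2})$, we have $T\le\lceil CT_f\rceil$. In the sharp regime $B=\Omega(K)$, so $B\ge1$ and $T_f\le T_s$. ∎

## D Proofs of the Counterexamples

We specify tasks by their values on the features. Values that are $L$-Lipschitz there extend to the $L$-Lipschitz function $x\mapsto\min_j\{f(v_j)+L\|x-v_j\|\}$. For orthonormal features we take $\Delta=\sqrt2$.

### D.1 Proof of Proposition 2

Take the features $e_i$ and $2e_i$ for $i\le K/2$. Let $f$ equal $L/2$ on a uniformly random half of them and $-L/2$ on the rest. These tasks lie in $\mathcal F$.

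The values at two distinct features have correlation $-1/(K-1)$. Hence, whenever $\sum_jw_j=0$,

$$
\mathbb E_f\Big(\sum_jw_jf(v_j)\Big)^2=\frac{L^2}{4}\cdot\frac K{K-1}\sum_jw_j^2 .
$$

Taking $w_j=a_j-\mathbf 1\{j=k\}$ shows that the mean squared error is at least $L^2u^2/4$.

If $Q_{ii}\ge0$, the query $e_i$ weights the key $2e_i$ at least as highly as its own key. If $Q_{ii}<0$, the query $2e_i$ does the same for the key $e_i$. So at least half of the queries weakly prefer their partner.

By symmetry, the partner occurs in the prompt at least as often as the query feature with probability at least $1/2$. In that case $u\ge1/2$. Therefore

$$
\mathcal L\ge\frac12\cdot\frac12\cdot\frac12\cdot\frac{L^2}{16}=\frac{L^2}{128}.\qquad∎
$$

### D.2 Proof of Proposition 3

**Construction.** Choose constants $\alpha,\kappa\in(0,1)$ and $b>0$ with $\rho(1-\alpha)\kappa>1$ and $1-e^{-b}>\kappa$. Let

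$$
\ell=\lfloor\sqrt K\rfloor,\qquad I=\{2,\dots,\ell+1\},\qquad J=\{\ell+2,\dots,K\}.
$$

Set $(p_j,\mu_j)=(\rho p_1,\alpha)$ on $I$, set $(p_j,\mu_j)=(p_1,1)$ on $J$, and put $\mu_1=0$. With independent uniform signs $\xi_j$, define

$$
f(v_1)=0,\qquad f(v_j)=\tfrac B3(\mu_j+\xi_j)\quad(j\ne1).
$$

All gaps are at most $B$. Also $|f(v_2)-f(v_1)|\ge(1-\alpha)B/3$, so every value is at distance $\Omega(B)$ from one of these two. Thus $f\in\mathcal F$, and $\sigma_k=\Theta(B)$ for all $k$.

For distinct $i,j\ne k$, the numerator of $\Gamma^k_{ij}$ is

$$
\tfrac{B^2}9\big[(\mu_i-\mu_k)(\mu_j-\mu_k)+\mathbf 1\{k\ne1\}\big]\ge\tfrac{B^2}9\min\{\alpha^2,3/4\}.
$$

Hence $m_k=\Omega(1)$.

**Gradients.** Consider the query $v_1$. Normalize by $B/3$ in place of $\sigma_1$, which leaves $\lambda g$ unchanged. Then $\Gamma_{ij}=\mu_i\mu_j+\mathbf 1\{i=j\}$ for $i,j\ne1$, and $\lambda=\eta p_1B^2/9=O(1/K)$. By symmetry, the weights are constant on $I$ and on $J$.

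Suppose that

$$
0\le q_1\le b,\qquad0\le q_2\le K^{1/3}. \tag{7}
$$

Since the weights sum to zero, $q_K=o(1)$. Put $D=\sum_Ia_j$, $A=\sum_Ja_j$ and $\bar r=\alpha D+A$. On $\mathcal E$,

$$
\frac{\ell a_1}{D}=(1+o(1))\frac{e^{q_1-q_2}}{\rho},\qquad
\frac{a_1}{A}=\Theta(1/K),\qquad
\bar r=\Theta(1).
$$

Moreover $a_j=O(D/\ell)$ on $I$ and $a_j=O(A/K)$ on $J$. It follows that

$$
R=\bar r^2+\sum_{j\ne1}a_j^2=(1+o(1))\bar r^2.
$$

For $j\in I$ we have $R_j=\alpha\bar r+a_j$. Using $\bar r-\alpha=(1-\alpha)A-\alpha a_1$, we obtain

$$
\begin{aligned}
H:=\sum_Ia_j(R-R_j)
&=D\bar r(\bar r-\alpha)+D\sum_Ja_j^2-(A+a_1)\sum_Ia_j^2\\
&=(1-\alpha+o(1))DA\bar r .
\end{aligned}
$$

Therefore, on $\mathcal E$,

$$
\frac{a_1R}{H/\ell}=\frac{1+o(1)}{1-\alpha}\Big(\frac{\ell a_1}D+\frac{\alpha\ell a_1}A\Big),
\qquad
\frac H\ell\le\frac{A}{\ell D}=O(e^{-q_2}).
$$

Now $g_1=\mathbb E[a_1R]$ and $g_2=\mathbb E[H/\ell]$. Both integrands are bounded in absolute value by a constant, and by (7) both exceed $e^{-K}$ on $\mathcal E$. The event $\mathcal E^c$ thus changes each expectation only by a factor $1+o(1)$. By the choice of $\kappa$,

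$$
0<g_2=O(e^{-q_2}),\qquad
0\le e^{-q_1}g_1\le\big(\kappa e^{-q_2}+O(K^{-1/2})\big)g_2. \tag{8}
$$

**Trapping.** Suppose (7) holds before time $t$, where $\eta B^2t\le\exp(K^{1/4})$. Up to time $t$, both weights increase in steps of size $O(1/K)$. The first part of (8) gives $e^{q_2^{(t)}}\le1+O(\lambda t)$, so $q_2^{(t)}\le K^{1/3}$.

Because the steps are small, $\sum_{\tau<t}e^{-q_2^{(\tau)}}\lambda g_2^{(\tau)}\le(1+o(1))\int_0^\infty e^{-z}\,dz$. The concavity of $1-e^{-z}$ and the second part of (8) now give

$$
1-e^{-q_1^{(t)}}\le\sum_{\tau<t}e^{-q_1^{(\tau)}}\lambda g_1^{(\tau)}
\le\kappa+o(1)+O(K^{-1/2})\,q_2^{(t)}<1-e^{-b}.
$$

By induction, (7) holds throughout the stated time range. There $R=\Theta(1)$ on $\mathcal E$, so the query $v_1$ alone contributes $\Omega(B^2/K)$ to the loss. ∎

### D.3 Proof of Proposition 4

Let $f$ equal $B/2$ on a uniformly random half of the features and $-B/2$ on the rest. Assumption 1 holds, $\sigma_k=\Theta(B)$, and $\lambda=\Theta(\eta B^2/K)$ is at most $1$.

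By symmetry and Lemma 1, $g_j=-g_k/(K-1)$ for $j\ne k$. By (4), $g_k\le\min\{1,\,CS_t^2+\beta\}$. Hence

$$
S_{t+1}^{-2}=S_t^{-2}\exp\Big(\frac{2K\lambda g_k}{K-1}\Big)\le S_t^{-2}+C\lambda\,(1+\beta S_t^{-2}).
$$

Induction gives $S_t^{-2}\le1+2C\lambda t\le1/\beta$ throughout the stated time range. By (4), $u^2=\Omega(1/(1+\lambda t))$ on $\mathcal E$. Since $R\ge\gamma^2u^2$ for every query, the claim follows. ∎
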